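# Pufferfish Privacy for Unknown Priors and Informed Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pufferfish mechanisms are calibrated to a prior, which in practice is a model fitted to the data. We show that no model is needed to publish a $d$-dimensional column of an $n$-row table while hiding each row's sensitive attribute. One mechanism attains pure $\epsilon$-pufferfish privacy for every prior and every $n$, against an adversary who knows the data distribution, all other secrets and any $t$ other complete rows. Its distortion exceeds that of the best mechanism designed for the true prior by $\tilde O\big((t/n)^{1/(d+1)}\big)$. For absolute error, a lower bound matches this up to logarithmic factors, even at a fixed pair of Gaussian priors and even for $(\epsilon,\delta)$-privacy with small $\delta$. The known-prior optimum is therefore asymptotically attainable for all priors at once if and only if $t=o(n)$.

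## I. INTRODUCTION

A column that we wish to publish is often correlated with one that we must protect. Deleting `race` from a census table does not hide it if `education` is released. Differential privacy (DP) [1] responds by hiding the whole record, which leaves little of any individual entry. Pufferfish privacy [2] asks only that the secret be indistinguishable, and counts the adversary's uncertainty about the data, described by a prior belief $\rho$, toward this goal.

The difficulty is that $\rho$ must be specified. The Wasserstein and Kantorovich mechanisms [3], [4] take it as an input. Ding [5] obtains it from the table itself, by fitting a Gaussian or a Gaussian mixture model (GMM) for each value of the secret and calibrating Laplace noise to the fitted parameters. A guarantee obtained in this way concerns the fitted model. It need not hold against an adversary who knows the true distribution.

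One would rather protect against every prior. For mechanisms that treat each row separately, this requirement is essentially local DP [6, Prop. 4]. It forces a constant distortion even when the column is independent of the secret. The curator thus appears to have a choice between trusting a model and giving up the advantage of pufferfish privacy. This paper shows that processing the rows jointly removes the choice, and determines how much side information such a mechanism can withstand.

### A. Our Contributions

1. We construct a mechanism that takes no prior as input and is $\epsilon$-pufferfish private for all priors, with $\delta=0$, against adversaries who know $t$ rows. For bounded data and any Lipschitz loss, its distortion is within $\tilde O((t/n)^{1/(d+1)})$ of the known-prior optimum (Theorem 1). The same rate holds for Gaussian and GMM data (Corollary 1).

2. We prove that the exponent is optimal (Theorem 2). The lower bound holds at one fixed Gaussian instance, even if the designer knows that instance. It therefore measures the cost of protecting against other beliefs, which no improvement in estimation can remove.

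3. It follows that $t=o(n)$ is necessary and sufficient for reaching the known-prior optimum on all priors (Corollary 2). For $d\ge2$ and small $\delta>0$, a single known row already changes the optimal exponent (Remark 2).

### B. Related Works

Recent work reduces the noise for a given prior [7] and extends the GMM calibration of [5] to Rényi privacy [8]. Estimated priors are studied in [6], [9], [10]. These papers treat row-by-row mechanisms on finite alphabets, and the guarantees that exploit the estimate hold when the true distribution is close to it. Our guarantee does not depend on the accuracy of any estimate. Adversaries who know part of a database are studied for aggregate queries in [11]. Some restriction on the adversary is unavoidable [12].

Several ingredients of our mechanism are known.

- Bringing conditional distributions together by a secret-dependent coupling appears in [13] and in fair regression [14].
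- Assigning replacement values to records by rank is used in [14] and in data shuffling [15]. Exact rank or optimal matching can leak, however, once the adversary knows some rows.
- Noisy counts on a hierarchical partition come from private synthetic data [16].
- Making one participant's match insensitive to the others is the idea of marginal DP [17].
- Mixing with a uniform output to remove a small $\delta$ is a standard device.

The new parts are the likelihood identity (9), which confines the effect of the known rows to one factor, the matching that controls this factor, and the lower bound.

### C. Notation

We write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and $W_1$ for the corresponding Wasserstein distance. The normal distribution is $\mathcal G(\mu,\Sigma)$. The falling factorial is $(A)_u=A(A-1)\cdots(A-u+1)$. The positive and negative parts of a signed measure $\nu$ are $\nu_+$ and $\nu_-$. Throughout,
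$$\kappa=t/n,\qquad \psi(\kappa)=\big(\kappa\ln^3(e/\kappa)\big)^{1/(d+1)}.$$
Unless stated otherwise, constants $C$ depend only on $d$, $\epsilon$ and the number $k$ of secret values.

### D. Organization

Section II defines the problem. Sections III and IV state the upper and lower bounds, and Section V discusses their scope. The proofs are in the appendices.

## II. PRELIMINARIES

Row $j$ of the table holds a secret $s_j\in\mathcal S=\{1,\dots,k\}$ and a value $x_j\in\mathcal X$, where $\mathcal X$ is $[0,1]^d$ or $\mathbb R^d$. The discriminative pair set $\mathbb S\subseteq\mathcal S^2$ is symmetric and contains $(1,2)$. A mechanism $\mathcal M$ reads both columns and publishes $Y\in\mathcal X^n$. Fix $\epsilon>0$.

A prior belief is a tuple $\rho=(P_1,\dots,P_k)$ of distributions on $\mathcal X$. The side information is a set $J$ of rows and their values $x_J$. Let $\Pr(\cdot\mid s,x_J,\rho)$ denote probability when the secret column is $s$, $X_J=x_J$, and the remaining $X_j\sim P_{s_j}$ are independent.

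**Definition 1.** A mechanism is $(\epsilon,\delta,t)$-*pufferfish private* if
$$\Pr(Y\in B\mid s,x_J,\rho)\le e^\epsilon\Pr(Y\in B\mid s',x_J,\rho)+\delta\tag{1}$$
for all $\rho$, all $J$ with $|J|\le t$, all $x_J$, all events $B$, and all $s,s'$ that differ only in one row $i\notin J$ with $(s_i,s_i')\in\mathbb S$.

The event $B$ concerns the entire published column. Averaging (1) covers adversaries who are uncertain about $\rho$, the other secrets or $x_J$, provided this uncertainty is independent of $S_i$. In particular, $J$ may be a set of outliers that do not follow $\rho$.

### A. The Known-Prior Optimum

To measure utility, let the rows be i.i.d. with $S_j\sim\pi$ and $X_j\sim P_{S_j}$. The *distortion* under a loss $\ell\ge0$ is $\frac1n\sum_j\mathbb E\,\ell(X_j,Y_j)$.

Let $\mathcal T(P,Q)$ be the infimum of $\mathbb E\,\ell$ over couplings of $P$ and $Q$. Let $\mathcal Q_\epsilon$ be the set of tuples of distributions $(Q_1,\dots,Q_k)$ with $Q_a\le e^\epsilon Q_b$ for all $(a,b)\in\mathbb S$. Define
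$$D_\epsilon(\pi,\rho)=\inf_{Q\in\mathcal Q_\epsilon}\sum_a\pi_a\mathcal T(P_a,Q_a).\tag{2}$$

For every $n$, this is the infimum of the distortion over all mechanisms that satisfy (1) with $\delta=0$ for the single prior $\rho$. Indeed, the laws of $Y_i$ given $S_i=a$ form a tuple in $\mathcal Q_\epsilon$. Conversely, given $Q\in\mathcal Q_\epsilon$, one can transport each row independently from $P_{s_j}$ to $Q_{s_j}$. In particular, no $\epsilon$-private additive noise has distortion below (2).

The *excess distortion* $R(\mathcal M;\pi,\rho)$ is the distortion of $\mathcal M$ minus $D_\epsilon(\pi,\rho)$.

### B. Empirical Distributions

Let $\bar P$ be the empirical distribution of $m$ independent draws from a distribution $P$ on $[0,1]^d$. By [18, Thm. 1], $\mathbb E W_1(\bar P,P)$ is at most $Cm^{-1/2}$ for $d=1$, $Cm^{-1/2}\ln(1+m)$ for $d=2$, and $Cm^{-1/d}$ for $d\ge3$. In all cases,
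$$\mathbb E W_1(\bar P,P)\le Cm^{-1/(d+1)}.\tag{3}$$

## III. ARBITRARY PRIORS

**Theorem 1.** *Let $\mathcal X=[0,1]^d$, and let $\ell:\mathcal X^2\to[0,1]$ be 1-Lipschitz in each argument. For all $1\le t<n$, there is an $(\epsilon,0,t)$-pufferfish private mechanism $\mathcal M$ such that*
$$R(\mathcal M;\pi,\rho)\le C\,\psi(t/n)\qquad\text{for all }\pi,\rho.\tag{4}$$
*Moreover, on every fixed table its expected average loss is at most $D_\epsilon(\bar\pi,\bar\rho)+C\psi(t/n)$, where $(\bar\pi,\bar\rho)$ is the empirical distribution of that table.*

The proof is in Appendix B. The mechanism draws a synthetic column that is already private. It then permutes the synthetic values among the rows that share a secret, so that they lie close to the true values. If the adversary knows no values, exchangeability makes this permutation invisible. If some values are known, their partners reveal something about the remaining rows. The following matching limits that leakage.

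### A. Buffered Matching

Let $\kappa\le1/3$. The parameters are an integer $L\ge1$, a number $\lambda\in[\kappa,1/2]$, and
$$H=L+1,\qquad T=\Big\lceil\frac{3t\ln(1/\kappa)}{\lambda}\Big\rceil,\qquad \Delta=2^{-L}+\frac{L\,2^{L(d-1)}T}{n}.\tag{5}$$

Consider the tree of dyadic cubes of levels $0,\dots,L$, each level partitioning $[0,1]^d$. For a list of points $x$, let $c_v=c_v(x)$ count the points in cube $v$. Given any integer array $\hat c=(\hat c_v)$, define from the leaves upward
$$M_v=\max\Big\{\hat c_v,\sum_{w\text{ child of }v}M_w\Big\},\qquad m_v=M_v-\sum_{w\text{ child of }v}M_w,\tag{6}$$
where empty sums are zero. Place $m_v$ labeled *slots* at the center of $v$.

Call $\hat c$ *admissible* for $x$ if $T\le c_v-\hat c_v\le3T$ for all $v$. In that case
$$0\le c_v-M_v\le3T,\qquad\text{and}\qquad c_v-M_v\ge T\ \text{ if }M_v>0.\tag{7}$$
The upper bound holds because $M_v\ge\hat c_v$. The lower bounds follow by induction, since either $M_v=\hat c_v$ or $M_v=\sum_wM_w$. Thus every cube that contains a slot keeps a buffer of at least $T$ points without one.

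Given lists $x=(x_j)_{j\in G}$ and $z=(z_j)_{j\in G}$ with $|G|\le n$, *buffered matching* returns a random bijection $\sigma$ of $G$, pairing $x_j$ with $z_{\sigma(j)}$, as follows.

1. For each list, set $\hat c_v=c_v-2T+\xi_v$ and form the slots (6). The $\xi_v$ are independent, with $\Pr(\xi_v=h)\propto e^{-\lambda|h|}$ on the integers $|h|\le T$. Both arrays are admissible.
2. For each list, visit the cubes from the leaves upward. The *pool* of $v$ consists of its $A_v=c_v-M_v+m_v$ points that have no slot yet. Order the pool uniformly at random and put its first $m_v$ points in the slots of $v$.
3. Let $M^x,M^z$ be the total numbers of slots. Find a matching of size $\min\{M^x,M^z\}$ and minimum total loss between the two sets of slots, breaking ties as a function of the two arrays only. Pair the occupants of matched slots.
4. Pair the remaining $r=|G|-\min\{M^x,M^z\}$ points of each list uniformly at random.
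5. With probability $\lambda$, discard the result and return a uniformly random bijection.

For $K\subseteq G$, define
$$\phi_K(x,z)=(|G|)_{|K|}\,\Pr\big(\sigma(j)=j\text{ for all }j\in K\big).\tag{8}$$
This is the probability that the rows in $K$ receive specified partners, relative to a uniformly random pairing.

**Lemma 1.** *Buffered matching has the following properties.*

*(a) Let $|K|\le t$ and $|G|<n$. Appending one arbitrary point to each list changes $\ln\phi_K$ by at most $4H\lambda$.*

*(b)* $\ \mathbb E\sum_j\ell(x_j,z_{\sigma(j)})\le\min_{\sigma'}\sum_j\ell(x_j,z_{\sigma'(j)})+n(21\Delta+\lambda)$.

The proof is in Appendix A.

### B. Privatization Mechanism

Let $G_a=\{j:s_j=a\}$ and $\epsilon_0=\epsilon-10H\lambda$. The parameters will be chosen so that $\epsilon_0\ge\epsilon/2$.

1. **Fit.** For each $a$, compute $\theta_{a,v}=c_v(x_{G_a})-2T+\tilde\xi_{a,v}$. The noises are independent, with $\Pr(\tilde\xi=h)\propto e^{-\lambda|h|}$ on *all* integers. Apply (6) to $\theta_a$. Let $\hat n_a$ be the number of slots and $\hat P_a$ their empirical distribution (a fixed default if $\hat n_a=0$).
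2. **Calibrate.** Choose $Q^\theta\in\mathcal Q_{\epsilon_0}$, supported on the leaf centers, that minimizes $\sum_a\hat n_a\mathcal T(\hat P_a,Q_a)$.
3. **Resample.** Draw $Z_j\sim Q^\theta_{s_j}$ independently.
4. **Match.** For each $a$, apply buffered matching to $x_{G_a}$ and $Z_{G_a}$, obtaining $\sigma_a$. Publish $Y_j=Z_{\sigma_a(j)}$ for $j\in G_a$.

With the parameters of Appendix B, the computation consists of one linear program with $O(n^2)$ variables and $k$ assignment problems of size at most $n$.

Privacy rests on the following identity, valid for every $\rho$:
$$\Pr(\theta,y\mid s,x_J,\rho)=\prod_{j=1}^nQ^\theta_{s_j}(y_j)\cdot\mathbb E\Big[F(\theta\mid s,X)\prod_a\phi_{J\cap G_a}(X_{G_a},y_{G_a})\Big].\tag{9}$$
Here $F(\cdot\mid s,x)$ is the law of $\theta$ on the table $(s,x)$. Every factor in (9) has bounded sensitivity to one row, however poor the fit may be. A bad fit can only cost utility.

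### C. Special Case: Gaussian and GMM Priors

For unbounded data, clip each coordinate to $[-b,b]$ with $b=\ln(e/\kappa)$, rescale, and apply Theorem 1.

**Corollary 1.** *Let $\mathcal X=\mathbb R^d$ and $\ell(x,y)=|x-y|^p$ with $p\ge1$. The resulting mechanism is $(\epsilon,0,t)$-pufferfish private. For every $\pi$ and every $\rho$ with finite $p$th moments, its distortion tends to $D_\epsilon(\pi,\rho)$ as $t/n\to0$. If each $P_a$ is Gaussian or a finite GMM, then*
$$R(\mathcal M;\pi,\rho)\le C_{\rho,p}\,\psi(\kappa)\ln^p(e/\kappa).$$

The proof is in Appendix C. For the scalar columns considered in [5], the excess is $\tilde O(\sqrt{t/n})$, both in absolute error and in noise power.

**Remark 1 (Calibration to a GMM).** In [5, Thm. 2], the Laplace scale is a convex combination of differences between mixture components, divided by $\epsilon$. As stated, that condition is insufficient even when the model is exact. Take $\epsilon=1$,
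$$P_1=0.9\,\mathcal G(0,1)+0.1\,\mathcal G(\mu,1),\qquad P_2=\mathcal G(0,1),$$
for which the prescribed scale is $\mu/10$. As $\mu\to\infty$, the probability of $\{Y>\mu/2\}$ tends to $0.1+0.4e^{-5}$ under $P_1$ and to $0.5e^{-5}$ under $P_2$. This violates $(1,0.09)$-privacy.

A convex combination does bound the optimal *error*. Let $k=2$ and $d=p=1$, and let $w_{ml}$ couple the mixture weights. The componentwise Monge maps used in [5] give
$$D_\epsilon\le\min\{\pi_1,\pi_2\}\sum_{m,l}w_{ml}\big(|\mu_{1m}-\mu_{2l}|+|\sigma_{1m}-\sigma_{2l}|\big).$$
Corollary 1 asymptotically meets this bound with $\delta=0$ and without knowing the parameters.

## IV. NECESSARY DISTORTION

**Theorem 2.** *Let $\ell(x,y)=|x-y|$, $\pi_1+\pi_2=1$ and $\pi_2>e^\epsilon\pi_1>0$. Let $P_1,P_2$ have finite second moments and continuous densities $p_1,p_2$ on $\mathcal X$. Suppose that $p_1\ge e^{-\epsilon}p_2$ everywhere, and that $p_1(x_0)>e^\epsilon p_2(x_0)>0$ at an interior point $x_0$.*

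*Then there are $c>0$ and $n_0$, depending on $(d,\epsilon,\pi,\rho)$, such that for all $n\ge n_0$, $1\le t<n$ and $0\le\delta\le c\,t/n$, every $(\epsilon,\delta,t)$-pufferfish private mechanism satisfies*
$$R(\mathcal M;\pi,\rho)\ge c\,(t/n)^{1/(d+1)}.\tag{10}$$

The proof is in Appendix D. On $\mathbb R^d$, the hypotheses hold for two Gaussians that differ in variance:
$$P_1=\mathcal G(0,\sigma^2I),\qquad P_2=\mathcal G(0,I),\qquad 1<\sigma\le e^{\epsilon/d}.$$
On the cube, they hold for $p_2=1$ and $p_1=e^{-\epsilon}+(1-e^{-\epsilon})g$, where $g$ is a continuous density with a high enough peak.

The idea is that a table drawn from $\rho$ has a second explanation. The adversary may know $t$ rows in some small cell, while the other rows follow a prior with about $t/n$ less mass there. To be private under both explanations, a mechanism accurate to within $h$ must leave a slack of order $t/n$ in the privacy constraint of each of about $h^{-d}$ cells. The excess is therefore at least of order $\min\{h,h^{-d}t/n\}$.

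**Corollary 2.** *Consider absolute error.*

*(a) On $[0,1]^d$, there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $1\le t<n$,*
$$c\,\kappa^{1/(d+1)}\le\inf_{\mathcal M}\sup_{\pi,\rho}R(\mathcal M;\pi,\rho)\le C\big(\kappa\ln^3(e/\kappa)\big)^{1/(d+1)},$$
*where the infimum is over $(\epsilon,0,t)$-pufferfish private mechanisms.*

*(b) On $\mathbb R^d$, let $1\le t_n<n$. There is a sequence of $(\epsilon,0,t_n)$-pufferfish private mechanisms whose distortion tends to $D_\epsilon(\pi,\rho)$ for every $\pi$ and every $\rho$ with finite means if and only if $t_n/n\to0$.*

*Proof.* Apply Theorem 2 to the two examples above. Combine it with Theorem 1 for (a) and with Corollary 1 for (b). ∎

**Remark 2 (The first known row).** In the setting of Theorem 1, with $n\ge2$, there is an $(\epsilon,n^{-2},0)$-pufferfish private mechanism with excess at most $C(n^{-1/d}+n^{-1/2}\ln n)$. See Appendix E. For $d\ge2$, Theorem 2 shows that this rate becomes impossible when the adversary knows one row.

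## V. DISCUSSION

### A. Remaining Assumptions

Nothing is assumed about the shape of $\rho$. We do assume that the rows outside $J$ are conditionally independent and share the same conditional distributions, so correlations between individuals are not covered. The curator must choose an upper bound $t$, but need not know $J$. The mechanism also uses each row's secret when it generates the output, whereas the method of [5] uses the secret column only for fitting.

### B. Tighter Bounds

The bounds in Corollary 2(a) differ by a factor $\ln^{3/(d+1)}(e/\kappa)$. The lower bound is for absolute error, and smooth losses such as squared error may allow a faster rate. We have not determined the optimal rate for $t=0$ and $\delta=0$, where Theorem 1 applies with $t=1$. The constants are not optimized, and we make no claim about accuracy on small tables.

## VI. CONCLUSION

A column can be published with pure pufferfish privacy for all priors, at a distortion approaching the optimum for the true prior, precisely when the adversary knows a vanishing fraction of the rows. In the worst case and up to logarithmic factors, coming within $\alpha$ of that optimum requires $t\,\alpha^{-(d+1)}$ rows, and this many suffice.

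## APPENDIX A: PROOF OF LEMMA 1

By (5), $t/T\le\lambda/3\le1/6$ and $e^{-\lambda T}\le\kappa^{3t}$.

**Part (a).** Primes refer to the extended lists. Let $u=|K|$, and call the points with indices in $K$ *marked*. For a pair $\hat c$ of admissible arrays, let $\phi^{\hat c}$ be the quantity (8) conditioned on $\hat c$, with Step 5 omitted. We first prove
$$\phi^{\hat c}\le\kappa^{-t},\qquad e^{-2H\lambda}\phi^{\hat c}\le\phi'^{\,\hat c}\le e^{2H\lambda}\phi^{\hat c},\tag{11}$$
the second statement whenever $\hat c$ is admissible for both the original and the extended lists.

If $\min\{M^x,M^z\}=0$, the pairing is uniform and both quantities equal 1. Otherwise (7) gives $|G|\ge r\ge T$. It also gives $A_v-m_v\ge T$ whenever $m_v>0$.

For the first statement, condition on the filling of the $z$-slots. Suppose that $u_0$ marked $z$-points occupy matched slots. The corresponding $x$-points must then occupy specified slots. Revealing the cubes from the leaves upward shows that this has probability at most $(T-t)^{-u_0}$. The other $u-u_0$ pairs must be formed in Step 4, which has conditional probability at most $(T-t)^{-(u-u_0)}$. Hence
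$$\phi^{\hat c}\le\big(n/(T-t)\big)^u\le(n/t)^t.$$

For the second statement, define a *route* as an assignment to each marked point, in both lists, of either no slot or a slot of a cube containing it, with no slot used twice. The set of routes is the same for the original and the extended lists. A route determines the number $u_v\le t$ of marked points in the pool of $v$, and the number $e_v$ of them that take slots there. Its probability is the product, over both trees and all cubes with $m_v>0$, of
$$\frac{(A_v-m_v)_{u_v-e_v}}{(A_v)_{u_v}}.\tag{12}$$
Given the route, the event in (8) has probability either $0$ or $1/(r)_{u_1}$, where $u_1$ counts the marked pairs left for Step 4. Which case occurs, and the value of $u_1$, depend only on the route and $\hat c$.

Extending the lists increases $A_v$ by one in $H$ cubes of each tree. It also increases $r$ and $|G|$ by one, and changes nothing else in these formulas. For $A\ge T$ and $0\le j\le t$,
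$$1\le\frac{(A+1)_j}{(A)_j}=\frac{A+1}{A+1-j}\le\frac1{1-t/T}\le e^{2\lambda/3}.$$
Thus each affected factor (12), the factor $1/(r)_{u_1}$ and the factor $(|G|)_u$ change by at most $2\lambda/3$ in logarithm. Since $H\ge2$, the total is at most $(2H+2)\,2\lambda/3\le2H\lambda$. Summing over routes proves (11).

The laws of $\hat c$ for the original and the extended lists differ by a unit shift in $2H$ coordinates. On their common support, their ratio is at most $e^{2H\lambda}$. Each puts mass at most $2He^{-\lambda T}$ outside that support. By (11) and $\kappa\le\lambda$,
$$\mathbb E\phi^{\hat c}\le e^{4H\lambda}\,\mathbb E'\phi'^{\,\hat c}+2H\kappa^{2t}\le e^{4H\lambda}\,\mathbb E'\phi'^{\,\hat c}+2H\lambda^2.$$
Step 5 gives $\phi_K=(1-\lambda)\mathbb E\phi^{\hat c}+\lambda$. Therefore
$$\phi_K\le e^{4H\lambda}(1-\lambda)\,\mathbb E'\phi'^{\,\hat c}+\lambda(1+2H\lambda)\le e^{4H\lambda}\phi_K'.$$
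The reverse inequality follows in the same way.

**Part (b).** Fix an admissible array and any filling. Let $\tilde x_j$ be the location of the slot of $x_j$, or the center of $[0,1]^d$ if $x_j$ has no slot.

A point placed in a leaf moves by at most $2^{-L}$. A point placed at level $h-1$ moves by at most $2^{-h}$ and was left over by a cube of level $h$. Points without a slot are included in the case $h=1$. By (7), level $h$ leaves over at most $3T2^{hd}$ points. Hence
$$\sum_j|x_j-\tilde x_j|\le n2^{-L}+3T\sum_{h=1}^L2^{h(d-1)}\le3n\Delta.\tag{13}$$
The same holds for $z$.

Start from an optimal bijection and replace $x,z$ by $\tilde x,\tilde z$, adding at most $6n\Delta$ to its loss. Delete the at most $6T$ pairs that contain a point without a slot. Extend the remainder to a slot matching of size $\min\{M^x,M^z\}$, adding at most $6T$. The matching of Step 3 is no worse than this one.

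Returning from slots to their occupants adds at most $6n\Delta$, and Step 4 adds at most $r\le3T$. Since $T\le n\Delta$, the total is at most $21n\Delta$. Step 5 adds at most $\lambda n$ in expectation. ∎

## APPENDIX B: PROOF OF THEOREM 1

Put $\alpha=\psi(\kappa)$, $L=\lceil\log_2(1/\alpha)\rceil$ and $\lambda=\alpha/H$. There is $\kappa_0=\kappa_0(k,d,\epsilon)\in(0,1/3]$ such that $\kappa\le\kappa_0$ implies
$$L\ge1,\qquad\lambda\in[\kappa,1/2],\qquad\eta:=10H\lambda=10\alpha\le\epsilon/(2k).$$
If $\kappa>\kappa_0$, a constant output proves the theorem with a suitable $C$. Assume therefore that $\kappa\le\kappa_0$. Since $H\le C\ln(1/\kappa)$,
$$\Delta\le\alpha+C\kappa\ln^3(1/\kappa)\,\alpha^{-d}\le C\alpha,\qquad n^{-1/(d+1)}\le\alpha,\qquad 2^{Ld}\le C/\kappa.\tag{14}$$

**Proof of (9).** Fix $\theta$ and a group $G=G_a$, and write $Q=Q^\theta_a$ and $K=J\cap G$. Let $\Lambda(\sigma\mid x,z)$ be the law of the matching. Relabeling either list relabels the matching accordingly. Hence
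$$\Pr(Y_G=y\mid x,\theta)=\sum_\sigma\Lambda(\sigma\mid x,y\circ\sigma^{-1})\prod_{j\in G}Q(y_j)=|G|!\,\Lambda(\mathrm{id}\mid x,y)\prod_{j\in G}Q(y_j).$$

Let $\gamma$ range over the $(|G|-|K|)!$ permutations of $G$ that fix $K$ pointwise. We have $\Lambda(\mathrm{id}\mid x\circ\gamma,y)=\Lambda(\gamma^{-1}\mid x,y)$. So the average of $|G|!\,\Lambda(\mathrm{id}\mid x\circ\gamma,y)$ over $\gamma$ is $\phi_K(x,y)$.

Given the table and $\theta$, the groups are processed independently. Both the law of $X$ and the function $F(\theta\mid s,\cdot)$ are invariant under the permutations $\gamma$, applied separately in each group. Averaging over them inside the expectation over $X$ gives (9).

**Privacy.** Let $s,s'$ and $i\notin J$ be as in Definition 1. Couple the two data columns so that they agree outside row $i$, and compare (9) factor by factor.

- The product of the $Q^\theta$ terms changes by a factor of at most $e^{\epsilon_0}$.
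- Exactly $2H$ counts change, each by one, so $F$ changes by a factor of at most $e^{2H\lambda}$.
- One group loses a pair of unmarked points and another gains one. By Lemma 1(a), the product of the $\phi$ terms changes by a factor of at most $e^{8H\lambda}$.

The total is $e^{\epsilon_0+10H\lambda}=e^\epsilon$. Summing over $\theta$ and $y\in B$ gives (1) with $\delta=0$.

**Distortion.** Fix a table. Let $n_a=|G_a|$, and let $\bar P_a$ be the empirical distribution of $x_{G_a}$, arbitrary if $n_a=0$. The cost $\mathcal T$ is 1-Lipschitz in each argument with respect to $W_1$. Between two lists of length $n_a$, the optimal bijection has total loss $n_a$ times the cost $\mathcal T$ between their empirical distributions. Lemma 1(b), the bound (3) applied to $Z_{G_a}$, and (14) therefore give
$$\mathbb E\sum_j\ell(x_j,Y_j)\le\mathbb E\sum_an_a\mathcal T(\bar P_a,Q_a^\theta)+Cn\alpha.\tag{15}$$

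We have $\Pr(|\tilde\xi|>T)\le e^{-\lambda T}\le\kappa^3$. So all the arrays $\theta_a$ are admissible, except with probability at most $2k2^{Ld}\kappa^3\le C\alpha$. When they are, (13) and $0\le n_a-\hat n_a\le3T$ give, for every distribution $Q$,
$$\big|\hat n_a\mathcal T(\hat P_a,Q)-n_a\mathcal T(\bar P_a,Q)\big|\le3n\Delta+6T\le9n\Delta.\tag{16}$$

Now take any $Q^*\in\mathcal Q_\epsilon$. Set $\beta=2k\eta/\epsilon\le1$ and
$$Q_a'=(1-\beta)Q_a^*+\frac\beta k\sum_bQ_b^*.$$
For $(a,b)\in\mathbb S$, we have $e^{\epsilon_0}Q_b^*\ge(1-\eta)Q_a^*$. Also $e^{\epsilon_0}-1\ge\epsilon/2$. Thus
$$e^{\epsilon_0}Q_b'-Q_a'\ge-\eta Q_a^*+\frac{\beta\epsilon}{2k}Q_a^*=0.$$
Rounding $Q'$ to leaf centers preserves these inequalities. The result is feasible in Step 2, and its costs exceed those of $Q^*$ by at most $\beta+2^{-L}\le C\alpha$. By the optimality of $Q^\theta$, (15) and (16),
$$\frac1n\,\mathbb E\sum_j\ell(x_j,Y_j)\le\sum_a\frac{n_a}n\mathcal T(\bar P_a,Q_a^*)+C\alpha.\tag{17}$$

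Taking the infimum over $Q^*$ proves the claim for a fixed table. For i.i.d. rows, first take expectations in (17), using (3) conditionally on the secrets and $\mathbb En_a=n\pi_a$. Taking the infimum then gives (4). ∎

## APPENDIX C: PROOF OF COROLLARY 1

Let $\Pi$ be the clipping map. The clipped column follows the prior $\Pi\rho$, and Theorem 1 covers every prior, so privacy holds.

On the unit cube, the loss $|x-y|^p/p$ satisfies the hypotheses of Theorem 1. The map $\Pi$ is 1-Lipschitz and preserves the inequalities defining $\mathcal Q_\epsilon$. So the optimum (2) for the clipped problem is at most $D_\epsilon(\pi,\rho)$, which is finite. By Theorem 1 and Minkowski's inequality,
$$\Big(\frac1n\sum_j\mathbb E|X_j-Y_j|^p\Big)^{1/p}\le\Big(D_\epsilon(\pi,\rho)+Cp(2b)^p\psi(\kappa)\Big)^{1/p}+\big(\mathbb E|X_1-\Pi X_1|^p\big)^{1/p}.$$
As $\kappa\to0$, both $b^p\psi(\kappa)$ and the last term vanish. The distortion is also at least $D_\epsilon$, so it converges to $D_\epsilon$. For Gaussian tails, the last term is at most $C_{\rho,p}\,\kappa$, which gives the stated rate. ∎

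## APPENDIX D: PROOF OF THEOREM 2

In this appendix, constants may depend on $(\pi,\rho)$. Choose $r,p_0>0$ such that the cube $|x-x_0|\le2r$ lies in $\mathcal X$, and $p_1>e^\epsilon p_2$ and $p_2\ge p_0$ on it. Let $\Omega=\{x:|x-x_0|\le r\}$.

Fix a row $i$. For $a=1,2$, let $Q_a$ be the law of $Y_i$ given $S_i=a$, and let $d_a=\mathbb E[\,|X_i-Y_i|\mid S_i=a]$. We may assume that both $d_a$ are finite. Put
$$R_i=\pi_1d_1+\pi_2d_2-D_\epsilon,\qquad\omega=e^\epsilon Q_2-Q_1.$$
The signed measure $\omega$ is the slack in the privacy constraint. Averaging (1) over the other secrets, with $J=\emptyset$, gives $\omega_-(\mathcal X)\le\delta$. It suffices to prove (10) for each $R_i$.

**Step 1: a dual bound on $D_\epsilon$.** Let $\nu=P_1-e^\epsilon P_2$, so that $0<\nu_+(\mathcal X)<\nu_-(\mathcal X)$. Let $\mathcal C$ be the set of measures $0\le\mu\le\nu_-$ with mass $\nu_+(\mathcal X)$.

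For $\mu\in\mathcal C$, the distribution $P_1-\nu_++\mu$ lies between $\min\{P_1,e^\epsilon P_2\}\ge e^{-\epsilon}P_2$ and $e^\epsilon P_2$. Using it for secret 1, and $P_2$ for all other secrets, is feasible in (2). By Kantorovich–Rubinstein duality,
$$D_\epsilon\le\pi_1\min_{\mu\in\mathcal C}\ \sup_{f\text{ 1-Lipschitz}}\int f\,d(\nu_+-\mu).$$
Viewed as a set of densities, $\mathcal C$ is convex and weak-\* compact in $L^\infty(\nu_-)$. The objective is affine and continuous in $\mu$, and linear in $f$, which ranges over a convex set. The minimax theorem [19] therefore allows us to exchange the minimum and the supremum.

Given $f$, choose $f_0$ with $\nu_-(f>f_0)\le\nu_+(\mathcal X)\le\nu_-(f\ge f_0)$. Take $\mu\in\mathcal C$ equal to $\nu_-$ on $\{f>f_0\}$ and zero on $\{f<f_0\}$. Then
$$\int f\,d(\nu_+-\mu)=\int(f-f_0)\,d(\nu_+-\mu)\le\int(f-f_0)_+\,d\nu.$$
Consequently
$$D_\epsilon\le\pi_1\sup_f\int f\,d\nu,\tag{18}$$
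where $f$ ranges over nonnegative 1-Lipschitz functions.

Replacing $f$ by $\max\{f,2r-|x-x_0|\}$ does not decrease the integral. We may thus restrict (18) to functions with $f\ge r$ on $\Omega$ and $\int f\,d\nu\ge0$. The latter condition implies
$$(e^\epsilon-1)f(x_0)\le\int|x-x_0|\,d(P_1+e^\epsilon P_2),$$
and so $\int f^2\,dP_1\le C$.

**Step 2: slack costs distortion.** Let $g=d\omega_-/dQ_1$, which takes values in $[0,1]$ and has $Q_1$-mean at most $\delta$. Given $S_i=1$, split $f(X_i)$ into $f(X_i)g(Y_i)$ and $f(X_i)(1-g(Y_i))$. Apply the Cauchy–Schwarz inequality to the first part and the Lipschitz bound to the second. Since $Q_1-\omega_-=e^\epsilon Q_2-\omega_+$,
$$\begin{aligned}\int f\,dP_1&\le C\sqrt\delta+d_1+\int f\,d(e^\epsilon Q_2-\omega_+)\\&\le C\sqrt\delta+d_1+e^\epsilon\Big(\int f\,dP_2+d_2\Big)-r\,\omega_+(\Omega).\end{aligned}$$
Together with (18), this gives
$$R_i\ge(\pi_2-e^\epsilon\pi_1)\,d_2+\pi_1r\,\omega_+(\Omega)-C\sqrt\delta.\tag{19}$$

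**Step 3: known rows force slack.** Partition $\Omega$ into $N=\lceil\kappa^{-1/(d+1)}\rceil^d$ equal cubes, called cells, of side $h$. Then
$$h\ge r\kappa^{1/(d+1)},\qquad\kappa N\ge\kappa^{1/(d+1)}.$$
For $\kappa$ at most a constant $\kappa_1\in(0,1)$, we have $N\ge8$ and $\pi_2p_0(h/2)^d\ge\kappa$. Assume this for now.

Fix a cell $I$, and let $I^\circ$ be the concentric cube of half its side. Let $P$ be the law of one row, and let $E=\{2\}\times I^\circ$. Then $\kappa\le P(E)<\pi_2$.

Generate the table from independent uniform variables $U_j\in[0,1]$. Draw row $j$ from $P(\cdot\mid E)$ if $U_j\le P(E)$, and from $P(\cdot\mid E^c)$ otherwise. Define
$$V=\min\big\{\kappa,\ \text{the $t$th smallest of }(U_j)_{j\ne i}\big\},\qquad J=\{j\ne i:U_j\le V\}.$$
Then $|J|\le t$ almost surely. For $v<\kappa$, Markov's inequality gives $\Pr(V\le v)\le nv/t=v/\kappa$. Hence $\mathbb EV\ge\kappa/2$.

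Let $\mathcal F$ be generated by $V$, $J$ and the rows in $J$. It is independent of row $i$ and $U_i$. Given $\mathcal F$ and $U_i>V$, the variables $U_j$ with $j\notin J$ are independent and uniform on $(V,1]$. The rows outside $J$ are then i.i.d. with law
$$\frac{P-V\,P(\cdot\mid E)}{1-V}.$$
This law gives positive probability to both secrets, and its conditional distributions form a prior to which Definition 1 applies. Define
$$\begin{aligned}q_a&=\Pr(Y_i\in I\mid S_i=a,\mathcal F),\\ q_2'&=\Pr(Y_i\in I\mid S_i=2,\,U_i>V,\,\mathcal F),\\ q^\circ&=\Pr(Y_i\in I\mid (S_i,X_i)\in E,\,\mathcal F).\end{aligned}$$
The event $S_i=1$ implies $U_i>V$. So (1), averaged over the other secrets outside $J$, gives $q_1\le e^\epsilon q_2'+\delta$.

Given $U_i\le V$, row $i$ has law $P(\cdot\mid E)$. Therefore
$$q_2=(1-V/\pi_2)\,q_2'+(V/\pi_2)\,q^\circ.$$
Combining these two relations and using $V\le\kappa$,
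$$\pi_2(e^\epsilon q_2-q_1)\ge V(q^\circ-q_1)-\delta\ge V-\kappa(1-q^\circ)-\kappa q_1-\delta.$$
Taking expectations,
$$\pi_2\,\omega(I)\ge\frac\kappa2-\kappa\Pr(Y_i\notin I\mid S_i=2,X_i\in I^\circ)-\kappa Q_1(I)-\delta.\tag{20}$$

If $X_i\in I^\circ$ and $Y_i\notin I$, then $|X_i-Y_i|\ge h/4$. The conditional probabilities in (20), summed over all cells, are thus at most
$$\frac{4d_2}{h\,p_0(h/2)^d}=\frac{C_1Nd_2}{h},\qquad C_1=\frac4{p_0r^d}.$$
Summing (20) over the cells gives
$$\pi_2\,\omega(\Omega)\ge\kappa N\Big(\frac12-\frac{C_1d_2}h-\frac1N-\frac\delta\kappa\Big).\tag{21}$$

**Step 4: conclusion.** Let $\delta\le\kappa/8$. By (21), either $d_2\ge h/(8C_1)$ or $\omega_+(\Omega)\ge\kappa N/8$. In both cases, (19) gives
$$R_i\ge c_1\kappa^{1/(d+1)}-C\sqrt\delta$$
for a constant $c_1>0$. If $\delta\le c\kappa$, then $\sqrt\delta\le\sqrt c\,\kappa^{1/(d+1)}$. A small enough $c$ therefore gives (10).

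Finally, let $\kappa>\kappa_1$ and $n\ge2/\kappa_1$. The mechanism is also private for $t'=\lfloor\kappa_1n\rfloor\ge\kappa_1n/2$. Applying the result to $t'$ and decreasing $c$ completes the proof. ∎

## APPENDIX E: PROOF OF REMARK 2

We may assume that $n$ is large, since otherwise a constant output suffices. Take $\lambda=n^{-1/2}$, $T=\lceil3\lambda^{-1}\ln n\rceil$, $L=\lceil\log_2n\rceil$ and $\epsilon_0=\epsilon-2\lambda$.

Modify the mechanism of Section III-B in two places.

- In Step 1, let $\hat n_a=\max\{n_a-2T+\xi_a,0\}$, with the truncated noise of Section III-A. Let $\theta_a$ list the values of $\hat n_a$ rows sampled uniformly without replacement from $G_a$, and let $\hat P_a$ be their empirical distribution.
- In Step 4, use a uniformly chosen optimal bijection.

The proof of (9) uses only the relabeling property of the matching and the permutation invariance of the fit. With $J=\emptyset$, it shows that given $\theta$ the $Y_j\sim Q^\theta_{s_j}$ are independent. Given $(\hat n_a)$, the lists $\theta_a$ are independent samples from the $P_a$, whatever $s$ is.

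Changing one secret shifts two noisy counts by one. Their law changes by a factor of at most $e^{2\lambda}$, outside an event of probability at most $2e^{-\lambda T}\le n^{-2}$. This proves $(\epsilon,n^{-2},0)$-privacy.

For the distortion, the left side of (16) is now at most
$$3T+\hat n_aW_1(\hat P_a,P_a)+n_aW_1(\bar P_a,P_a),$$
and the matching has no excess cost. Repeat (15)–(17) with $\eta=2\lambda$, using the dimension-specific rates of Section II-B in place of (3). The excess is at most $C(n^{-1/d}+n^{-1/2}\ln n)$. ∎
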